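# Fully Bayesian Estimation Under a Misspecified Model for the Inclusion Probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fully Bayesian analysis of an informative sample pairs the population model with a parametric model for the inclusion probabilities. We ask whether the second model can be chosen so that the posterior for the population parameters remains valid when that model is wrong. For regular models without covariates, a finite-dimensional choice that preserves consistency exists if and only if the population model is a possibly curved exponential family. For full families we find the least dimension and every choice that attains it. Lognormal and beta models always fail, and the inverse gamma is the only scale family that can succeed. For exponential families and for normal linear regression, an inverse gamma model gives a posterior that is consistent under essentially arbitrary inclusion probabilities. No finite-dimensional choice succeeds for binary or Poisson regression with a continuous covariate. Nominal coverage cannot be preserved in linear regression. In a full exponential family it can be preserved exactly when the sufficient statistic takes finitely many values.

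## 1 Introduction

Consider an analyst who has chosen a population model $f_\theta(y\mid x)$ and receives a survey file listing, for each sampled unit, covariates $x$, a response $y$ and a weight $w=1/\pi$. Here $\pi$ is proportional to the inclusion probability. León-Novelo and Savitsky (2019), extending Pfeffermann et al. (1998), ask the analyst to supply a *weight model* $g_\kappa(\pi\mid x,y)$ with its own parameter $\kappa$. A sampled unit then contributes the likelihood

$$
p_\lambda(y,\pi\mid x)=\frac{\pi\,g_\kappa(\pi\mid x,y)\,f_\theta(y\mid x)}{Z_\lambda(x)},\qquad Z_\lambda(x)=E_\lambda[\pi\mid x],\quad \lambda=(\theta,\kappa). \tag{1}
$$

They take $g_\kappa$ lognormal to obtain a closed form. Their consistency theory presumes that the weight model is correct, and their simulations suggest that little is lost when it is not.

Actual weights result from stratification and size measures that the analyst does not see, so the weight model is rarely correct. It is also of no interest in itself. We therefore treat it as a device to be chosen, and ask which population models admit a weight model whose correctness does not matter.

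### 1.1 Review of Methods to Account for a Misspecified Weight Model

One class of methods obtains robustness by giving up the likelihood. It includes the pseudo posterior of Savitsky and Toth (2016), its variance adjustment by Williams and Savitsky (2021), and the estimating equations of Kim and Skinner (2013). Morikawa et al. (2025) derive the efficient estimating equation when the law of the weights is unrestricted.

The work closest to ours is Morikawa et al. (2026), who offer two procedures. The first is a posterior of the form (1), with a beta weight model as default and a gamma regression for $w$ in their application. They establish its consistency under a correct weight model and show by simulation that it can be biased otherwise. The second is robust, but it bootstraps an estimating equation. We determine when a posterior of the first kind has the robustness of the second.

A further literature studies likelihoods that tolerate misspecification. Gourieroux et al. (1984) characterize the working distributions that consistently estimate a correctly specified mean, whereas we allow the mean of the weights to be wrong as well. Firth and Bennett (1998) identify models whose fitted totals are design consistent. Lumley (2017) studies the bias of efficient estimators in nearly true models for two-phase samples. Battey and Reid (2024) give conditions under which a given likelihood is consistent despite a misspecified nuisance component.

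Our criterion for a given weight model (Proposition 2) is close to the conditions of Battey and Reid, and follows from the projection argument of semiparametric theory (Bickel et al., 1993). Our main contribution is to determine when *any* finite-dimensional weight model satisfies this criterion, or the corresponding one for coverage.

Section 2 constructs a robust weight model. Section 3 gives the classification and the impossibility results. Section 4 computes exact limits for the lognormal model, and Section 5 discusses the scope of the results. Proofs are in the Supplementary Material.

## 2 Fully Bayesian Estimator under an Inverse Gamma Weight Model

Population units are independent and identically distributed, with $y\mid x\sim f_{\theta_0}$. We call the true conditional law of $\pi>0$ given $(x,y)$ the *design*. Write $E$ for population expectation and $Q\phi=E[\pi\phi]/E\pi$ for expectation under the law of a sampled unit. Then

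$$
Q[w\,a(x,y)]=E_{\theta_0}[a]/E\pi , \tag{2}
$$

so that the design enters such an expectation only through the scalar $E\pi$.

Let $\mathcal H$ be a finite-dimensional space of functions of $(x,y)$ containing the constants, and let $\rho(x,y)>0$ be known. For $q\in\mathcal H$ put $m_q=\rho e^q$, and specify for the population

$$
w\mid x,y\ \sim\ \text{gamma}(\text{shape}=\alpha+1,\ \text{rate}=\alpha m_q),\qquad \alpha>0. \tag{3}
$$

Thus $\pi$ is inverse gamma with mean $m_q$. Written as a density in $(y,w)$, the likelihood (1) is

$$
p_\lambda(y,w\mid x)=\text{gamma}(w\mid\alpha,\alpha m_q)\times\frac{m_q(x,y)f_\theta(y\mid x)}{E_\theta[m_q\mid x]} . \tag{4}
$$

When $\rho=1$ the denominator is a moment generating function, as it is for the lognormal model. The space $\mathcal H$ is chosen from the population model alone, so as to contain the scores of the second factor in (4).

### 2.1 Linear Regression Population Model

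Let $y\mid x\sim\text{normal}(x^\top\beta,\sigma^2)$, where $x$ is bounded, has first entry 1, and has $E[xx^\top]$ nonsingular. The natural statistic is $T=(xy,y^2)$ and the natural parameter is $\eta(\theta)=(\beta/\sigma^2,-1/(2\sigma^2))$. Take $\rho=1$ and let $\mathcal H$ consist of all quadratic forms in $(x,y)$,

$$
q=x^\top\kappa_0x+y\,x^\top\kappa_1+\kappa_2y^2 .
$$

The second factor in (4) is then the normal regression with natural parameter $\zeta=\eta(\theta)+(\kappa_1,\kappa_2)$. We require $\zeta$ to lie in the set $\mathcal Z$ of vectors whose last entry is negative.

### 2.2 Exponential Family Population Models

Suppose there are no covariates. The *rank* $r$ of the population model is the dimension, modulo constants, of the span of the functions $\log(f_\theta/f_{\theta'})$. It is finite exactly when

$$
f_\theta(y)\propto f_*(y)\exp\{\eta(\theta)^\top T(y)\}
$$

with $1,T_1,\dots,T_r$ linearly independent. In that case we always assume that $\eta$ is a smooth embedding, which excludes only degenerate parameterizations. The family is *full* if $r=\dim\theta$ and *curved* otherwise.

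Take $\mathcal H=\text{span}(1,T_1,\dots,T_r)$. Choose $\rho$ so that $\mathcal Z=\{\zeta:\int\rho f_*e^{\zeta^\top T}<\infty\}$ is open and contains $\eta(\Theta)$. The choice $\rho=1$ serves for the usual families, and $\rho=\exp(-|T|^2)$ always serves.

### 2.3 Consistency under an Arbitrary Design

In both settings, let $\kappa(q)$ be the coefficient of $T$ in $q$. The parameter space is $\{(\theta,q):\eta(\theta)+\kappa(q)\in\mathcal Z\}$. Give it a proper prior with a positive density. Let $\alpha$ be fixed, or have an independent prior on a compact subinterval of $(0,\infty)$.

**Theorem 1.** *In the setting of Section 2.1 or 2.2, take any design with $E[\pi(1+|T|)]<\infty$. Given a population of size $N$, suppose that unit $i$ is included with probability $c_N\pi_i$, and that distinct units $i,j$ are jointly included with probability at most $(1+\epsilon_N)c_N^2\pi_i\pi_j$. Suppose that $\epsilon_N\downarrow0$ and that $Nc_N\to\infty$ in probability. Then the posterior from (4) satisfies*

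$$
\Pi(|\theta-\theta_0|>\delta\mid\text{data})\to0
$$

*in probability for every $\delta>0$.*

Neither the distribution in (3) nor its mean function need be correct, and the inclusion probabilities need not be bounded below.

The mechanism is visible in the likelihood equations for $q$ at fixed $\zeta$. They are $\sum_i w_im_q(x_i,y_i)\phi(x_i,y_i)=\sum_i\phi(x_i,y_i)$ for $\phi\in\mathcal H$, which have the form of raking equations (Deville and Särndal, 1992). They convert the unweighted score equations for the response into weighted ones, and these are unbiased under every design by (2).

## 3 Posterior Consistency and Coverage

We now consider all finite-dimensional weight models at once.

### 3.1 Set-up

In this section the data are $n$ independent draws from $Q$. This is the sampling distribution for which (1) was derived. It is exact, given $n$, under Poisson sampling with bounded $\pi$, and it is the large-population limit of sampling with replacement proportional to $\pi$.

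Let $\Theta\subset\mathbb R^d$ be open and connected. Let $\lambda$ range over an open set $\Lambda\subset\Theta\times\mathbb R^k$ that contains some slice $\Theta\times\{\kappa_*\}$. Let $P_\lambda$ be the law of a sampled unit under $f_\theta$ and the design $g_\kappa$. Put

$$
u_\theta=\partial_\theta\log f_\theta,\qquad \gamma_\kappa=\partial_\kappa\log g_\kappa,\qquad s_\lambda=(s_\theta,s_\kappa)=\partial_\lambda\log p_\lambda ,
$$

and let $\mathcal G_\kappa$ be the span of the $k$ entries of $\gamma_\kappa$. We also need the population model tilted by the reciprocal of the mean weight, and its score:

$$
\mu_\kappa=E_\kappa[w\mid x,y],\qquad M_\lambda=E_\theta[1/\mu_\kappa\mid x],\qquad \bar f_\lambda=\frac{f_\theta}{\mu_\kappa M_\lambda},\qquad v_\lambda=\partial_\theta\log\bar f_\lambda .
$$

A design is *$\epsilon$-close* to $g_\kappa$ if its density is $(1+h)g_\kappa$ with $|h|\le\epsilon$. We study two properties of a weight model.

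- It is **robust** if, for each $(\theta_0,\kappa_0)\in\Lambda$, there is an $\epsilon>0$ such that the posterior of $\theta$ is consistent at $\theta_0$ under every design $\epsilon$-close to $g_{\kappa_0}$.
- It is **calibrated** if, in addition, under these designs the central 95% credible interval for each nonzero linear combination of $\theta$ has limiting coverage at least 0.95.

Both definitions ask for protection against only an arbitrarily small misspecification. This makes the negative results below stronger, while Theorem 1 supplies a global positive result.

### 3.2 Main Results

Throughout this section, "weight model" means one for which the following conditions hold.

**(A1)** (Common support) The density $f_\theta$ is positive with respect to a measure $\nu$. The density $g_\kappa$ is positive with respect to a measure on $(0,\infty)$ that is not a point mass and may depend on $(x,y)$ but not on $\kappa$.

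**(A2)** (Smoothness) At each data point, $f_\theta,g_\kappa,\mu_\kappa,Z_\lambda$ and $M_\lambda$ are finite and infinitely differentiable in the parameters, and $EZ_\lambda(x)<\infty$. The integrals $\int g_\kappa$, $Z_\lambda$ and $M_\lambda$ may be differentiated twice under the integral sign.

**(A3)** (Information) Near each $\lambda_0$, the derivatives of orders one to three of $\log f_\theta$, $\log g_\kappa$ and $\log Z_\lambda$ are bounded by a function in $L_2(P_{\lambda_0})$. The matrix $I_\lambda=P_\lambda[s_\lambda s_\lambda^\top]$ is continuous and nonsingular.

**(A4)** (Localization) The prior is proper with a continuous positive density. For each $\lambda_0$ and $\delta>0$ there is an $\epsilon>0$ such that $\Pi(|\lambda-\lambda_0|>\delta\mid\text{data})\to0$ in probability whenever $|dQ/dP_{\lambda_0}-1|\le\epsilon$.

Conditions (A1)–(A3) are of the classical Cramér type. Condition (A4) follows from the usual testing condition or from concavity of the log likelihood (Lemma 7). Model (3) with $\alpha$ fixed satisfies all four in the settings of Section 2.

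**Proposition 2.** *A weight model is robust if and only if*

$$
\text{the entries of }(1-w/\mu_\kappa)\,v_\lambda\text{ belong to }\mathcal G_\kappa\quad\text{for all }\lambda\in\Lambda. \tag{5}
$$

*In that case, under each sufficiently close design the posterior concentrates at a point $(\theta_0,\kappa_Q)$. Evaluate $v$ and $\mu$ there, and put*

$$
D=Q[w\,vv^\top/\mu],\qquad V=Q[w^2vv^\top/\mu^2].
$$

*The posterior of $\theta$ is asymptotically normal with covariance $D^{-1}/n$. Its center is asymptotically normal about $\theta_0$ with covariance $D^{-1}VD^{-1}/n$.*

The proof shows that a robust posterior is asymptotically centered on the root of the estimating function $wv/\mu$. This is the efficient score of Morikawa et al. (2025) for unknown $N$, and the sandwich is that of Morikawa et al. (2026). Hence a robust weight model that happens to be correct has $V=D$ and attains their efficiency bound.

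**Corollary 3.** *(a) A lognormal or beta model for $\pi$ is never robust, however its two parameters depend on $(x,y,\kappa)$.*

*(b) Suppose $\log\pi=a_\kappa(x,y)+z$, where $a_\kappa$ is differentiable in $\kappa$ and $z$ is independent of $y$ given $x$. Suppose $z$ has a positive density on $\mathbb R$ that is continuously differentiable in $(z,\kappa)$. If the model is robust, then $\pi$ is inverse gamma for almost every $x$ at which $u_\theta(x,\cdot)$ is not constant.*

The space $\mathcal G_\kappa$ in (5) does not depend on $\theta$, yet it must accommodate every $\theta$. This restricts the population model in the manner of the Pitman–Koopman–Darmois theorem.

**Theorem 4.** *Suppose there are no covariates.*

*(a) A robust weight model exists if and only if the rank $r$ is finite. Every robust weight model has $k\ge r$, and (3) is robust with $k=r+1$.*

*(b) If the family is full, every robust weight model has $k\ge r+1$. A weight model with $k=r+1$ and a connected set of values of $\kappa$ is robust if and only if*

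$$
g_\kappa(\pi\mid y)=g_{\kappa_*}(\pi\mid y)\exp\{A_\kappa(y)-t_\kappa(y)/\pi\} \tag{6}
$$

*for some $A_\kappa\in\operatorname{span}(1,T_1,\dots,T_r)$ and some functions $t_\kappa$.*

For example, the Student $t$ location family has infinite rank, because its scores are rational functions with distinct poles. It therefore admits no robust weight model.

With covariates, an exponential family for the response is no longer enough.

**Theorem 5.** *Let $x$ have first entry 1, and suppose that either*

*(i) $y$ is binary with $\Pr(y=1\mid x)=\Psi(x^\top\theta)$, for a smooth strictly increasing $\Psi$; or*

*(ii) $f_\theta(y\mid x)\propto\exp(y\,x^\top\theta)$ with respect to a measure $\nu$ on $\mathbb R$ that is neither a point mass nor equivalent to Lebesgue measure on $\mathbb R$.*

*Then a robust weight model has at least as many parameters as the distribution of $x$ has support points.*

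So logistic, probit and Poisson regression with a continuous covariate admit no robust weight model. The proof traces the exceptional behavior of normal regression to its polynomial cumulant function.

One might hope to restore coverage by adding parameters that describe the dispersion of the weights. Finitely many such parameters are enough only in very special cases.

**Theorem 6.** *(a) Suppose that along some smooth curve $t\mapsto\theta(t)$,*

$$
f_{\theta(t)}(y\mid x)\propto f_*(y\mid x)\exp\{tS(x,y)\}.
$$

*If a weight model with $k$ parameters is calibrated, then for almost every $x$ the function $S(x,\cdot)$ takes at most $k$ values outside a null set.*

*(b) If there are no covariates, $r<\infty$, and $T$ takes $j<\infty$ values, then there is a calibrated weight model with $2j$ parameters.*

*In particular, a full exponential family admits a calibrated weight model if and only if $T$ takes finitely many values. Normal linear regression admits none.*

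Table 1 collects the conclusions.

| Population model | Robust weight model | Calibrated weight model |
|---|---|---|
| Binomial, multinomial | exists | exists |
| Normal, Poisson, gamma | exists | none |
| Normal linear regression, bounded $x$ | exists | none |
| Binary or Poisson regression, continuous $x$ | none | none |
| Infinite rank, such as Student $t$ | none | none |

*Table 1. Existence of finite-dimensional weight models.*

## 4 Illustration: Exact Limits under the Lognormal Model

### 4.1 Linear Regression

In the linear model of León-Novelo and Savitsky (2019), $\log\pi$ is normal with mean $\kappa_yy+x_\pi^\top\kappa_x$ and variance $\sigma_\pi^2$. Both $x$ and its subvector $x_\pi$ contain an intercept. Completing the square turns (1) into

$$
\text{normal}(y\mid x^\top\beta+\kappa_y\sigma^2,\ \sigma^2)\times\text{normal}(\log\pi\mid\kappa_yy+x_\pi^\top\kappa_x+\sigma_\pi^2,\ \sigma_\pi^2).
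$$

These are two regressions whose parameters vary freely. The maximum likelihood slopes for $y$ are therefore exactly the *unweighted* least squares slopes, and the posterior has the same limit. Only the intercept is corrected for the design. Without covariates, the posterior for the population mean concentrates at

$$
Qy-\operatorname{Cov}_Q(y,\log\pi). \tag{7}
$$

### 4.2 Two Designs

The simulations of that paper generate $y$ as a function of the covariate plus $\pi$ plus noise, with the three terms independent. Sampling preserves this independence, so unweighted slopes are already consistent.

Their skewed scenarios take $\pi\sim\text{gamma}(a,\text{rate}=b)$, which becomes $\text{gamma}(a+1,b)$ in the sample. Selection then raises the mean of $y$ by $1/b$, and $\operatorname{Cov}_Q(\pi,\log\pi)$ is also $1/b$. With the covariate removed, (7) is exactly right. These designs are thus unusually favorable to the lognormal model.

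By contrast, let $y\sim\text{normal}(0,1)$, and sample units with $y>0$ at nine times the rate of the others. Then (7) equals

$$
\sqrt{2/\pi}\,(0.8-0.18\log9)\approx0.32,
$$

where $\pi$ here denotes the usual constant. Ignoring the design gives $0.64$. By Theorem 1, the posterior from (4) concentrates at the true value 0, although (3) is also a poor description of this design.

## 5 Discussion

For exponential families and linear regression, the inverse gamma model (3) makes the fully Bayesian posterior consistent without any knowledge of how the weights were produced. In linear regression its coverage still depends on the weight model, and Theorem 6 shows that no finite-dimensional alternative removes this dependence. For binary and Poisson regression with a continuous covariate, even consistency depends on it.

The negative results rest on the separation of $\theta$ from $\kappa$ in (1), and that hypothesis matters. Given a positive density $f_*$, put

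$$
\tau_\theta(y)=\sqrt{f_*(y)/f_\theta(y)}\int\sqrt{f_*f_\theta}\,d\nu .
$$

Then $f_*(y)e^{-\tau_\theta(y)w}$ is a sample density for $(y,w)$ whose population response density is $f_\theta$. By (2) and the Cauchy–Schwarz inequality, its expected log likelihood is maximized at $\theta_0$ under every design. The price is that the law of the weights is tied to $\theta$. Nonparametric weight models also lie outside our results.

We have assumed throughout that the population model is correct. One case remains open: we have not decided whether calibration is possible for a curved family whose statistic takes infinitely many values but to which Theorem 6(a) does not apply.

## Supplementary Material

Section A proves Theorem 1, Section B gives five enabling lemmas, and Section C proves the results of Section 3. Functions are identified when they agree almost everywhere.

### A Proof of Theorem 1

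We use two facts about concavity. Random concave functions that converge pointwise in probability on an open convex set converge uniformly on its compact subsets (Andersen and Gill, 1982, Theorem II.1). A concave function that is at least $c>0$ below its central value on a sphere remains so outside the sphere.

*Sample averages.* Let $\delta_i$ be the inclusion indicators and let $0\le\phi\le C$. Given the population, $(Nc_N)^{-1}\sum_i\delta_i\phi_i$ has mean $\bar\phi=N^{-1}\sum_i\pi_i\phi_i$ and variance at most $C\bar\phi/(Nc_N)+\epsilon_N\bar\phi^2$. It therefore converges in probability to $E[\pi\phi]$. Truncation and Markov's inequality extend this to every $\phi\in L_1(Q)$. Dividing by the case $\phi=1$ shows that $n\to\infty$ and that the sample average $\mathbb P_n\phi$ converges to $Q\phi$.

*The limit point.* Put $\zeta=\eta(\theta)+\kappa(q)$. Up to terms free of $(\theta,q)$, the logarithm of (4) is $\ell_1(\zeta)+\alpha\ell_2(q)$, where

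$$
\ell_1(\zeta)=\zeta^\top T-b_x(\zeta),\qquad \ell_2(q)=q-\rho e^qw,
$$

and $b_x$ is the log normalizer of the second factor. Both functions are concave. By (2),

$$
Q\ell_2(q)=Qq-E_{\theta_0}[\rho e^q]/E\pi ,
$$

which is finite exactly on the open set $\{q:\eta(\theta_0)+\kappa(q)\in\mathcal Z\}$.

Consider the minimal exponential family generated by $\mathcal H$ modulo constants, with base measure $\rho$ times the population law of $(x,y)$. Its natural parameter space is open, so its mean map is a bijection onto the interior of the convex support (Brown, 1986, Theorem 3.6). The law of $(x,y)$ under $Q$ is equivalent to the base measure and gives the statistic a finite mean, which therefore lies in that interior. After adjusting the constant term, we obtain a $q^*$ such that

$$
Q\phi=E_{\theta_0}[\rho e^{q^*}\phi]/E\pi\qquad\text{for all }\phi\in\mathcal H. \tag{8}
$$

This is the unique maximizer of the strictly concave function $Q\ell_2$.

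Put $\zeta^*=\eta(\theta_0)+\kappa(q^*)$. The entries of $\nabla\ell_1(\zeta^*)$ belong to $\mathcal H$. This is immediate in Section 2.2. In Section 2.1 they are $x(y-x^\top\tilde\beta)$ and $y^2-(x^\top\tilde\beta)^2-\tilde\sigma^2$, where $(\tilde\beta,\tilde\sigma^2)$ corresponds to $\zeta^*$. Given $x$, these entries have mean zero under the density proportional to $\rho e^{q^*}f_{\theta_0}$. Hence (8) gives $Q\nabla\ell_1(\zeta^*)=0$, and $\zeta^*$ is the unique maximizer of the strictly concave function $Q\ell_1$.

*The posterior.* Fix a neighborhood of $(\zeta^*,q^*)$. The two concavity facts give a $c>0$ such that, with probability tending to one and uniformly in $\alpha$,

$$
\mathbb P_n\big[\ell_1(\zeta)-\ell_1(\zeta^*)+\alpha\{\ell_2(q)-\ell_2(q^*)\}\big]
$$

is below $-2c$ outside this neighborhood and above $-c$ on a smaller one. The smaller neighborhood has positive prior mass. The posterior mass outside the larger one is therefore $O(e^{-cn})$. Since $\eta(\theta)=\zeta-\kappa(q)$ and $\eta$ has a continuous inverse, the theorem follows. ∎

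### B Enabling Lemmas

**Lemma 7.** *Assume (A1)–(A3) and a proper prior with a continuous positive density. Then (A4) holds in either of the following cases.*

*(i) For each $\lambda_0$ and $\delta$, with covariates distributed as under $P_{\lambda_0}$, there are tests of $p_{\lambda_0}$ against $\{p_\lambda:|\lambda-\lambda_0|>\delta\}$ whose error probabilities are uniformly $O(e^{-cn})$ for some $c>0$.*

*(ii) The model embeds homeomorphically in an identifiable model that has an open convex parameter set and a concave log likelihood, with log likelihood ratios integrable near each true value.*

*Proof.* Write the posterior using likelihood ratios against $\lambda_0$. Integrating over a small ball and using (A3) shows that, for any $c'>0$, its denominator exceeds $e^{-c'n}$ with $Q$-probability tending to one. It suffices to make the numerator over $\{|\lambda-\lambda_0|>\delta\}$ exponentially small.

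In case (i), both the probability of rejection and the expected numerator on acceptance are $O(e^{-cn})$ under $P_{\lambda_0}^n$. They remain exponentially small under $Q^n\le(1+\epsilon)^nP_{\lambda_0}^n$ when $\epsilon$ is small.

In case (ii), take a small sphere about the true value in the larger model. On it the mean log likelihood ratio is bounded above by a negative constant, and concavity provides an integrable envelope. The bound therefore persists under $Q$ for small $\epsilon$. The concavity facts of Section A complete the proof. ∎

Model (3) falls under case (ii), with parameter $(\zeta,q)$. Its information is block diagonal and nonsingular in that parameter. Near $\lambda_0$, the derivatives in (A3) are bounded by $Ce^{\delta|T|}(1+m_{q_0}w)$ with $\delta$ as small as we please. Under $P_{\lambda_0}$, the variable $m_{q_0}w$ is gamma and independent of $(x,y)$, so this bound is square integrable. Thus (A1)–(A4) hold for (3).

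**Lemma 8.** *Fix $\lambda_0$. There are a closed ball $U$ about $\lambda_0$ and an $\epsilon>0$ with the following properties for every $\epsilon$-close design. The function $L_Q(\lambda)=Q\log(p_\lambda/p_{\lambda_0})$ is strictly concave on $U$ and negative on its boundary. Let $\lambda_Q$ be its maximizer and put $J=-\nabla^2L_Q(\lambda_Q)$. The posterior is asymptotically $\mathrm{normal}(\hat\lambda_n,J^{-1}/n)$, where*

$$
\sqrt n(\hat\lambda_n-\lambda_Q)\rightsquigarrow\mathrm{normal}\big(0,\ J^{-1}Q[s_{\lambda_Q}s_{\lambda_Q}^\top]J^{-1}\big).
$$

*Proof.* This is a special case of the misspecified Bernstein–von Mises phenomenon (Kleijn and van der Vaart, 2012), and it has a short direct proof. We have $dQ/dP_{\lambda_0}=(1+h)/(1+P_{\lambda_0}h)=1+O(\epsilon)$. On a ball of radius $\delta$, (A3) gives $\nabla^2L_Q=-I_{\lambda_0}+O(\delta+\epsilon)$, while $\nabla L_Q(\lambda_0)=O(\epsilon)$. Choosing first $\delta$ and then $\epsilon$ proves the claims about $L_Q$.

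In the same way, the Hessian of the average log likelihood is below $-I_{\lambda_0}/2$ throughout $U$ with probability tending to one. Let $\hat\lambda_n$ be its maximizer on $U$. A Taylor expansion gives the limit law. The likelihood ratio of $\hat\lambda_n+t/\sqrt n$ to $\hat\lambda_n$ converges to $\exp(-t^\top Jt/2)$ and is dominated on $U$ by $\exp(-t^\top I_{\lambda_0}t/4)$. Condition (A4) disposes of the complement of $U$. ∎

Call $h$ *admissible* if it is bounded and $E_\kappa[h\mid x,y]=0$.

**Lemma 9.** *A function $\phi\in L_1(P_\lambda)$ satisfies $P_\lambda[\phi h]=0$ for all admissible $h$ if and only if $\phi=w\,a(x,y)$ for some $a$.*

*Proof.* Write $h=h_0-E_\kappa[h_0\mid x,y]$ with $h_0$ bounded. Then $P_\lambda[\phi h]$ is proportional to $E_\lambda\big[(\pi\phi-E_\kappa[\pi\phi\mid x,y])h_0\big]$. This vanishes for every $h_0$ exactly when $\pi\phi$ is a function of $(x,y)$. ∎

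**Lemma 10.** *Let $\psi_t,\phi_{1t},\dots,\phi_{jt}$ be measurable functions, smooth in a parameter $t$ at each point, with the $\phi_{it_0}$ linearly independent. Suppose $\psi_t\in\operatorname{span}_i\phi_{it}$ for a countable dense set of $t$. Then there are smooth functions $\beta_i$ such that, outside a single null set, $\psi_t=\sum_i\beta_i(t)\phi_{it}$ for all $t$ near $t_0$. If the $\phi_{it}$ do not depend on $t$, this holds for all $t$.*

*Proof.* Discard the countably many exceptional null sets. Among the remaining points choose $j$ at which the matrix of values of the $\phi_{it_0}$ is invertible. Cramer's rule at these points defines the $\beta_i(t)$. The identity holds on the dense set and extends by continuity. ∎

The last lemma is classical; see Diaconis and Shahshahani (1984).

**Lemma 11.** *Let $e_1,\dots,e_j$ be nonzero, pairwise non-proportional vectors. If the smooth functions $a\mapsto\psi_i(e_i^\top a)$ are not polynomials on an open ball, they are linearly independent there.*

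*Proof.* Suppose a linear relation involves $\psi_1$. For each $i>1$, differentiate it in a direction orthogonal to $e_i$ but not to $e_1$. This leaves $\psi_1^{(j-1)}=0$, a contradiction. ∎

### C Proofs for Section 3

#### C.1 Proof of Proposition 2

Let $\tilde s=s_\theta-B_\lambda s_\kappa$ be the residual from regressing $s_\theta$ on $s_\kappa$ under $P_\lambda$, and put $\tilde I=P_\lambda[\tilde s\tilde s^\top]$.

*Necessity.* Fix $\lambda$ and an admissible $h$. Under the design $(1+th)g_\kappa$, the limit point $\lambda_t$ of Lemma 8 solves $P_\lambda[(1+th)s_{\lambda_t}]=0$. By the implicit function theorem, its derivative at $t=0$ is $I_\lambda^{-1}P_\lambda[s_\lambda h]$, whose $\theta$-component is $\tilde I^{-1}P_\lambda[\tilde sh]$. Robustness makes this zero. By Lemma 9,

$$
\tilde s=u_\theta-B_\lambda\gamma_\kappa-c(x)=w\,a(x,y),
$$

where $c$ collects the derivatives of $\log Z_\lambda$.

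Applying $E_\kappa[\,\cdot\mid x,y]$ gives $\mu a=u_\theta-c$. Since $\tilde s$ has mean zero given $x$ under $P_\lambda$, we have $E_\theta[a\mid x]=0$. This forces $c=\partial_\theta\log M_\lambda$, so that $\mu a=v$. Therefore

$$
\tilde s=wv/\mu,\qquad B_\lambda\gamma_\kappa=(1-w/\mu)v, \tag{9}
$$

which gives (5).

*Sufficiency.* Suppose $(1-w/\mu)v=B\gamma_\kappa$ for a matrix $B$ depending on $\lambda$. Then $s_\theta-Bs_\kappa$ and $wv/\mu$ differ by a function of $x$. Both have mean zero given $x$ under $P_\lambda$, so they are equal. By (2), $Q[s_\theta-Bs_\kappa]=0$ at every point $(\theta_0,\kappa)\in U$.

Maximize $L_Q$ over the slice $\theta=\theta_0$ of $U$. The maximizer is interior, so $Qs_\kappa=0$ there, and hence $Qs_\theta=0$ as well. By strict concavity this point is $\lambda_Q$, and Lemma 8 gives robustness.

*Covariances.* Put $C_\lambda=(\mathrm{Id},-B_\lambda)$, which is continuous by (A3). By (9) and (2),

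$$
C_\lambda\,Qs_\lambda=R(\lambda)/E\pi,\qquad R(\lambda)=E_{\theta_0}[v_\lambda/\mu_\kappa],
$$

and $R$ does not depend on the design. Because $Qs_{\lambda_Q}=0$, differentiating at $\lambda_Q$ gives $-CJ=R'(\lambda_Q)/E\pi$.

The same calculation under the design $g_{\kappa_Q}$ gives $-CI_{\lambda_Q}=R'(\lambda_Q)/E_{\lambda_Q}\pi$. Now $CI_{\lambda_Q}=(\tilde I,0)$, and $\tilde I=E_{\theta_0}[vv^\top/\mu]/E_{\lambda_Q}\pi$ by (9). Hence $CJ=(D,0)$, so the $\theta$-rows of $J^{-1}$ are $D^{-1}C$. Both covariances follow from Lemma 8 and the identity $Cs=wv/\mu$. ∎

#### C.2 Proof of Corollary 3

If $v$ vanished, $s_\theta$ would be a function of $x$ with conditional mean zero, contradicting (A3). So $v\ne0$ with positive probability.

(a) At fixed $(x,y)$, an element of $\mathcal G_\kappa$ is a linear combination of $1,\log\pi,\log^2\pi$ in the lognormal case, and of $1,\log\pi,\log(1-\pi)$ in the beta case. Neither span contains $1/\pi$, so (5) fails.

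(b) Let $\psi(z,x)$ be the derivative in $z$ of the log density of $z$. Elements of $\mathcal G_\kappa$ have the form $\chi(z,x)-\psi(z,x)\dot a(x,y)$, and $w/\mu=C(x)e^{-z}$. Write (5) as an identity in $z$ at two values of $y$ at which an entry of $v$ differs, and subtract. This gives $\psi=c(Ce^{-z}-1)$ for some $c=c(x)$. The density of $z$ is then proportional to $\exp(-cCe^{-z}-cz)$. Integrability forces $c>0$, so $e^{-z}$ is gamma. ∎

#### C.3 Proof of Theorem 4

(a) By (A1), multiplication by $1-w/\mu_\kappa$ is injective on functions of $(x,y)$. Thus (5) implies that

$$
\text{for fixed }\kappa,\text{ the entries of all the }v_{(\theta,\kappa)}\text{ span a space of dimension at most }k. \tag{10}
$$

Take $\kappa=\kappa_*$. Without covariates, $u_\theta$ and $v_\lambda$ differ by constants. By Lemma 10 we may integrate $u_\theta$ along paths in $\Theta$, which shows that every $\log(f_\theta/f_{\theta'})$ lies in the space (10) modulo constants. Hence $r\le k$.

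Conversely, suppose $r<\infty$. In model (3), $\mu=(\alpha+1)/(\alpha m_q)$, and the derivative of $\log g$ in the direction $\phi\in\mathcal H$ is $(\alpha+1)(1-w/\mu)\phi$. The entries of $v$ lie in $\mathcal H$, so (5) holds.

(b) In a full family, the entries of $v_\lambda$ span the same space as those of $T-\int T\bar f_\lambda\,d\nu$. The mean subtracted here varies with $\theta$. The space in (10) is therefore all of $\mathcal H=\operatorname{span}(1,T_1,\dots,T_r)$, and $k\ge r+1$. When $k=r+1$, condition (5) says that $\mathcal G_\kappa=(1-w/\mu_\kappa)\mathcal H$.

Let $w'$ be a conditionally independent copy of $w$ given $y$, and define

$$
\Delta\phi(y,w,w')=\phi(y,w)/w-\phi(y,w')/w'. \tag{11}
$$

The kernel of $\Delta$ consists exactly of the functions $t(y)w$. If (5) holds, the partial derivatives of $\Delta\log g_\kappa$ lie in the fixed finite-dimensional space $\Delta\mathcal H$. Integrating along paths, using Lemma 10, gives $\Delta\log(g_\kappa/g_{\kappa_*})\in\Delta\mathcal H$, which is (6).

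Conversely, (6) and Lemma 10 show that each element of $\mathcal G_\kappa$ has the form $A+t(y)w$ with $A\in\mathcal H$. Its mean given $y$ is zero, so it equals $(1-w/\mu)A$. By (A3), $\dim\mathcal G_\kappa=k=\dim\mathcal H$. Hence $\mathcal G_\kappa=(1-w/\mu)\mathcal H$. ∎

#### C.4 Proof of Theorem 5

Fix $\kappa=\kappa_*$ and a ball of values of $\theta$. The intercept entry of $v_\lambda$ has the form $\psi_{x,y}(x^\top\theta)$, where $\psi_{x,y}$ is the derivative of $\log\bar f$ with respect to the linear predictor. By (10) and Lemma 10, as $(x,y)$ varies outside a null set these functions of $\theta$ span a space of dimension at most $k$. Distinct values of $x$ are not proportional, because their first entries equal 1. By Lemma 11, it is enough to find, for almost every $x$, a non-exceptional $y$ for which $\psi_{x,y}$ is not a polynomial.

In case (i), suppose that $\psi_{x,0}$ and $\psi_{x,1}$ are both polynomials. Then $\bar f(0\mid x)=e^{p_0}$ and $\bar f(1\mid x)=e^{p_1}$ for polynomials $p_0,p_1$ in the linear predictor. The identity $e^{p_0}+e^{p_1}=1$ extends to the complex plane. So $p_1$ has no complex zero and is constant. This contradicts the strict monotonicity of $\Psi$.

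In case (ii), $\psi_{x,y}(t)=y-b_x'(t)$ with $b_x(t)=\log\int e^{ty}\mu^{-1}d\nu$. If this is a polynomial, then $\bar f(\cdot\mid x)$ has a characteristic function that is the exponential of a polynomial. By the theorem of Marcinkiewicz (1939), such a distribution is normal or degenerate. It is also equivalent to $\nu$, contrary to the hypothesis. ∎

#### C.5 Proof of Theorem 6

(a) The plan is to show that calibration makes the weight model closed under certain exponential tilts, and that these tilts generate too many independent scores.

*Step 1: the score that calibration requires.* By Proposition 2, calibration means that $D-V$ is positive semidefinite under all close designs. Fix $\lambda=(\theta(t),\kappa)$ and put $v_t=\dot\theta(t)^\top v_\lambda$. Then $v_t=S-c_t(x)$, where $c_t(x)$ is the mean of $S$ under $\bar f_\lambda$.

Let $h$ be admissible with $P_\lambda[s_\lambda h]=0$. For small $\epsilon$, both designs $(1\pm\epsilon h)g_\kappa$ have $\lambda_Q=\lambda$. Under them, $\dot\theta^\top(V-D)\dot\theta$ is a positive multiple of

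$$
P_\lambda\big[(1\pm\epsilon h)(w^2/\mu^2-w/\mu)v_t^2\big]=\pm\epsilon\,P_\lambda[h\,w^2v_t^2/\mu^2].
$$

The last expectation must therefore vanish.

A linear functional that vanishes on the common kernel of finitely many others is a linear combination of them. Applying this to functionals of admissible $h$, and then applying Lemma 9, gives

$$
w^2v_t^2/\mu^2=\beta^\top s_\lambda+w\,a(x,y)
$$

for some vector $\beta$. Together with (9), this shows that modulo functions $w\,a(x,y)$ the space $\mathcal G_\kappa$ contains both $v_t$ and the sum of $w^2v_t^2/\mu^2$ and some function of $x$.

Use three values of $t$ and a countable set $K_0$ of values of $\kappa$ that is dense in a ball about $\kappa_*$. For almost every $x$, all these relations hold at that $x$. Fix such an $x$ with $S(x,\cdot)$ not constant, and drop it from the notation. The three numbers $c_t$ are distinct, because the mean in a natural exponential family is strictly increasing. The functions $S-c_t$ thus span $1$ and $S$, and the span of their squares contains $1$. With $\Delta$ from (11) and $\Phi_\kappa=\Delta\log g_\kappa$, we conclude that for $\kappa\in K_0$,

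$$
\Delta1,\quad\Delta S,\quad\Delta(w^2/\mu_\kappa^2)\ \in\ \operatorname{span}_i\,\partial_i\Phi_\kappa . \tag{12}
$$

*Step 2: vector fields.* Choose $\kappa_0\in K_0$ at which the span in (12) has its largest dimension, $j\le k$. Order the coordinates so that $\partial_1\Phi,\dots,\partial_j\Phi$ are a basis there. They remain independent near $\kappa_0$, since a limit of normalized linear relations is again a relation. They are therefore a basis at all nearby points of $K_0$.

Apply Lemma 10, and then hold the other $k-j$ coordinates fixed. We obtain smooth vector fields $X_0,X_1,Y$ near $\kappa_0$ in $\mathbb R^j$ such that

$$
X_0\Phi=\Delta1,\qquad X_1\Phi=\Delta S,\qquad Y\Phi=\Delta(w^2/\mu_\kappa^2).
$$

Write $\mathcal E_\kappa$ for the span of $\partial_1\Phi_\kappa,\dots,\partial_j\Phi_\kappa$.

*Step 3: the weights have all exponential moments.* Follow $Y$ from $\kappa_0$ for a short positive time, arriving at $\kappa_1$. Integration gives

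$$
g_{\kappa_1}=g_{\kappa_0}\exp\{b(y)w^2-t(y)w\},
$$

where $b(y)>0$ is the integral of $\mu^{-2}$ along the path. Since $g_{\kappa_1}$ is a density,

$$
\Gamma_y(t)=-\log E_{\kappa_0}[e^{-tw}\mid y]
$$

is finite for all real $t$, for almost every $y$. Because $w$ is positive and nondegenerate, $\Gamma_y$ is an analytic bijection of $\mathbb R$ with $\Gamma_y'>0$ and $\Gamma_y''<0$. Hence

$$
F_y=(\Gamma_y'\circ\Gamma_y^{-1})^{-2}
$$

is analytic, positive and strictly increasing on $\mathbb R$. No polynomial is both positive and strictly increasing on $\mathbb R$. By analyticity, $F_y$ is not a polynomial on any interval.

*Step 4: counting dimensions.* For small $a=(a_0,a_1)$, let $\Xi_a$ be the time-one flow of $a_0X_0+a_1X_1$. It is a local diffeomorphism, and

$$
\Phi_{\Xi_a(\kappa)}=\Phi_\kappa+\Delta(a_0+a_1S). \tag{13}
$$

Differentiating (13) in $\kappa$ gives $\mathcal E_{\Xi_a(\kappa_0)}=\mathcal E_{\kappa_0}$.

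Equation (13) also gives $g_{\Xi_a(\kappa_0)}=g_{\kappa_0}\exp\{a_0+a_1S-t_a(y)w\}$ for some function $t_a$. Normalization forces $\Gamma_y(t_a)=a_0+a_1S$, and the mean of $w$ under this density is $\Gamma_y'(t_a)$. Thus

$$
\mu_{\Xi_a(\kappa_0)}^{-2}(y)=F_y\big(a_0+a_1S(y)\big).
$$

By the defining property of $Y$, the function $(w-w')F_y(a_0+a_1S(y))$ lies in the fixed space $\mathcal E_{\kappa_0}$ for every small $a$. Multiplication by $w-w'$ is injective on functions of $y$. By Lemma 10, the functions $a\mapsto F_y(a_0+a_1S(y))$, for $y$ outside a null set, span a space of dimension at most $k$. By Step 3 and Lemma 11, those with distinct values of $S(y)$ are linearly independent. Hence $S$ takes at most $k$ values.

(b) When $T$ takes its $i$th value, give $w$ the density proportional to $\exp(a_iw+b_iw^2)$ on a fixed interval $[1,C]$, with all $2j$ coefficients free. The sample model embeds smoothly in the exponential family generated by the bounded statistics $\phi(T)w^p$, $p=0,1,2$. So (A1)–(A4) hold, using Lemma 7(ii).

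The space $\mathcal G_\kappa$ is spanned by the functions $\phi(T)(w^p-E_\kappa[w^p\mid y])$ for $p=1,2$. Since $v$ and $\mu$ are functions of $T$, condition (5) holds.

Take a close design and write $P=P_{\lambda_Q}$. The equations $Qs_\kappa=Ps_\kappa=0$ show that $Q$ and $P$ agree on $\mathcal G_{\kappa_Q}$. We apply this to three kinds of element in turn.

1. The element $1-w/\mu$, with (2), shows that $E\pi$ is the same under the two designs. Hence $Q[w\phi(T)]=P[w\phi(T)]$ for every $\phi$.
2. The elements $\phi(T)(1-w/\mu)$ then give $Q\phi(T)=P\phi(T)$.
3. The elements with $p=2$ then give $Q[w^2\phi(T)]=P[w^2\phi(T)]$.

So $D$ and $V$ take the same values under $Q$ as under $P$, where they are equal. The weight model is calibrated.

For the final assertions, apply (a) along each coordinate direction of the natural parameter of a full family, and along the intercept of a linear regression. ∎
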